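# Joint Learning Provably Beats Two-Step Learning for Temporal Causal Representations of Irregular Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhao, Reisi Gahrooei and Yue proposed learning a PARAFAC2 decomposition of patient records together with a dynamic Bayesian network on its components. They argued from experiments that the two tasks should not be separated. We prove this in a Gaussian version of their model, in which each patient rescales $R$ latent phenotypes by unknown gains. At a high noise level $\sigma$, every phenotype estimator that ignores the order of visits needs at least of order $\sigma^8$ patients, while joint estimation needs only $\sigma^4$. For $R\ge4$ and generic networks of lag order $P$, we determine the local minimax exponent for every record length. No power of $\sigma$ suffices with one visit, $\sigma^8$ is optimal with $2$ to $P+2$ visits, and $\sigma^4$ is optimal from $P+3$ visits on. The reason is that the network removes the rotational ambiguity of the covariances pooled over patients. For $R\ge7$ and $2RP$ visits it does so globally. We also give a polynomial-time algorithm that recovers any number of correlated phenotypes from two noisy visits per patient, and their dynamics from $P+1$ visits.

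## 1 Introduction

An electronic health record can be stored as a matrix with one row per visit and one column per clinical feature. Records have different lengths, so a cohort forms an irregular tensor. PARAFAC2 [2] factors this tensor into shared phenotypes, patient-specific weights and patient-specific trajectories.

To find causal relations among phenotypes, one can decompose the tensor and then fit a dynamic Bayesian network (DBN) to the trajectories. Chen et al. [1] argued against this two-step approach. Their method, `CaRTeD`, fits both parts together and performs better in their experiments.

**Research Gaps and Our Contributions.** The theory in [1] concerns convergence of a solver. It leaves open whether the phenotypes and their network can be recovered, and whether joint learning has an advantage that no better decomposition method could match. Short records are a further obstacle. The PARAFAC2 constraint needs at least $R$ visits, and a patient's weights cannot be estimated consistently from a bounded record. Our contributions are as follows.

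- **A separation.** Joint learning needs of order $\sigma^4$ patients where two-step learning needs at least $\sigma^8$. We find the local minimax exponent for every record length (Theorem 3).
- **Identification from pooled covariances.** Covariances averaged over patients determine generic phenotypes and dynamics locally if and only if there are at least $P+3$ visits. Longer records give the same conclusion on sparse strongly connected graphs, and global uniqueness for generic networks with $R\ge7$ (Theorem 2).
- **Recovery from two visits.** A semidefinite program recovers the phenotypes in polynomial time, for every rank and without a starting point (Theorem 1).

**Literature Review.** Harshman and Lundy [3] and ten Berge and Kiers [4] proved uniqueness of PARAFAC2 from exact cross-product matrices. Xu et al. [5] recently treated arbitrarily dependent components rescaled across $\binom{R+3}{4}$ domains. These results need the covariance of each slice, and hence long records. Usevich [6] gave an algebraic algorithm for the related ParaTuck-2 model with exact slices.

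In temporal causal representation learning, contemporaneous effects have been identified through interventions [7], sparsity with sufficiently variable transitions [8], and observed changes in the noise law [9]. We use none of these. Separation by distinct autocorrelations goes back to Tong et al. [10]. Sources with dependent random scales were studied by Hyvärinen and Hurri [11] and Kawanabe and Müller [12]. In those three papers the sources are uncorrelated.

We borrow four techniques: moment matching at high noise [13, 14], sum-of-squares rounding [15], testing uniqueness on tangent spaces [16], and the cross-ratio relations of ParaTuck-2 [6].

| Work | Correlated components | Input | Guarantee |
|---|---|---|---|
| [3, 5] | Yes | Covariance of each slice | Uniqueness |
| [11, 12] | No | Pooled samples | Consistency |
| `CaRTeD` [1] | Yes | At least $R$ visits each | Solver convergence |
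| This paper | Yes | At least two noisy visits each | Uniqueness, polynomial time, minimax rates |

*Table 1: The closest earlier results.*

## 2 Problem Formulation

We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector and $e_i$ for coordinate vectors. A property is *generic* if it holds outside a closed set of Lebesgue measure zero.

### 2.1 Irregular Tensors and PARAFAC2

Patient $k\le K$ has a slice $X_k\in\mathbb R^{I_k\times J}$. PARAFAC2 writes $X_k\approx U_kS_kV^\top$, with $S_k$ diagonal and $U_k^\top U_k$ common to all patients. In our statistical version, the rows of $X_k$ are

$$x_{k,t}=w_{k,t}+\sigma\xi_{k,t},\qquad w_{k,t}=V(s_k\circ z_{k,t}).\tag{1}$$

- The phenotype matrix $V\in\mathbb R^{J\times R}$ has linearly independent unit columns.
- The gains $s_k\in[0,\infty)^R$, which form the diagonal of $S_k$, have an unknown law $\nu$.
- The rows $z_{k,t}$ of $U_k$ form a centered stationary Gaussian process with unit variances. Put $\Gamma_h=\mathbb E z_{t+h}z_t^\top$ and $\rho_i=(\Gamma_1)_{ii}$.
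- The $\xi_{k,t}$ are independent $N(0,I_J)$ vectors, and $\sigma$ is known.

Patients are independent, and so are gains, trajectories and noise. We call $w$ the *signal*. Since $\mathbb E\,U_k^\top U_k/I_k=\Gamma_0$, the PARAFAC2 constraint holds in expectation.

Our estimators use the first $T$ visits of each record. Lower bounds are stated for $I_k=T$.

### 2.2 The Network Among Latent Phenotypes

A DBN of lag order $P$ is a stable recursion

$$z_t=W^\top z_t+\sum_{p=1}^P A^{(p)\top}z_{t-p}+\epsilon_t,\tag{2}$$

with $W$ acyclic and with independent Gaussian innovations of positive variance. As the graph varies, these are exactly the stable autoregressions of order $P$ with nonsingular innovation covariance. Their laws are parametrized by $\Gamma_0,\dots,\Gamma_P$.

We place (2) on $U_k$. Then $U_kS_k$ has the same graph for all patients with positive gains, with rescaled weights. In [1], a single network with a single innovation law drives $U_kS_k$. Read as a probability model, that version is not identifiable. For any acyclic $W'$, the process $(I-W'^\top)^{-1}(I-W^\top)z_t$ is a DBN with contemporaneous matrix $W'$, and $V$ absorbs the change.

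Let $M=\mathbb E ss^\top$. The *pooled covariances* are

$$G_h=\mathbb E\,w_{t+h}w_t^\top=V(M\circ\Gamma_h)V^\top.\tag{3}$$

Let $\Theta_P$ consist of the triples $\theta=(V,\Gamma,M)$ with $\Gamma$ from (2) and $M$ positive definite with positive entries. Parameters are *equivalent* if they differ by the order and signs of the phenotypes. The loss $d(\hat V,V)$ is Frobenius distance up to this equivalence.

### 2.3 Two-Step Learning

An estimator of $V$ is *order-blind* if permuting the rows of any slice leaves it unchanged. The PARAFAC2 objective has this invariance, with or without nonnegativity or sparsity constraints. A *two-step method* estimates $V$ in an order-blind way and fits a network afterwards.

## 3 Methodology

### 3.1 Recovering Phenotypes from Two Visits

If $u^\top w_t$ isolates one phenotype, its autocorrelation does not depend on the patient's gains. If it mixes phenotypes, it does. Two visits cannot reveal a patient's autocorrelation, but they suffice to measure how it varies across patients. With $y_t=u^\top w_t$, define

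$$Q_\rho(u)=\mathbb E\Big[\tfrac12y_1^2y_2^2-\tfrac{2\rho}{3}y_1^3y_2+\big(\tfrac{\rho^2}{3}-\tfrac16\big)y_1^4\Big].\tag{4}$$

**Algorithm 1 (two-visit recovery).**

1. Estimate the signal moments of orders two and four. Project onto the top $R$ eigenvectors of $\hat G_0$.
2. For each $\rho$ on a grid in $[-1,1]$, minimize $L(\hat Q_\rho)$ over linear functionals $L$ on quartic forms. The constraints are $L(\|u\|^4)=1$ and $L(f^2)\ge0$ for all quadratic forms $f$.
3. Keep the grid points with small optimal value. They form $R$ clusters. For one point in each cluster, take the top eigenvector of $L(\|u\|^2uu^\top)$.
4. Stack these vectors as rows, invert, undo the projection and normalize the columns.

Appendix A.2 specifies the grid and the threshold, and then recovers the $\Gamma_h$.

### 3.2 Fitting Phenotypes and Network Together

**Algorithm 2 (joint covariance fitting).**

1. For $0\le h<T$, compute $\hat G_h=K^{-1}\sum_kx_{k,1+h}x_{k,1}^\top-\sigma^2 1_{\{h=0\}}I$.
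2. Minimize $\sum_{h<T}\|\hat G_h-V(M\circ\Gamma_h)V^\top\|_F^2$ over a given compact subset of $\Theta_P$.

The network enters because it determines $\Gamma_h$ for $h>P$.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Analysis of Algorithm 1

This subsection does not need (2). We assume, for some $\kappa\in(0,1)$:

- **(A1)** The least singular value of $V$ is at least $\kappa$.
- **(A2)** $|\rho_i|\le1-\kappa$, and $|\rho_i-\rho_j|\ge\kappa$ for $i\ne j$.
- **(A3)** $s_i\le1/\kappa$, and $\mathbb E(s^\top Zs)^2\ge\kappa^2\|Z\|_F^2$ for all symmetric $Z$.

Assumption (A2) holds, for some $\kappa$, for generic weights on any graph with all lag-one self-edges. Assumption (A3) holds, for some $\kappa$, whenever $\nu$ has bounded support and a density. The gains may be dependent.

**Lemma 1.** *Let $\alpha=V^\top u$ and $\Omega^\rho=\frac12(\Gamma_1+\Gamma_1^\top)-\rho\Gamma_0$. Then*

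$$Q_\rho(u)=\mathbb E\big(s^\top(\Omega^\rho\circ\alpha\alpha^\top)s\big)^2.$$

*Under (A3), $Q_\rho(u)-\kappa^2\sum_{i,j}(\Omega^\rho_{ij}\alpha_i\alpha_j)^2$ is a sum of squares of quadratic forms in $u$.*

**Theorem 1 (Two visits suffice).** *Assume (A1)–(A3). The law of two visits determines $V$, up to order and signs, among all models (1) of rank $R$.*

*Moreover, let $T\ge2$ and $0<\varepsilon<1$. There is an absolute constant $C$ such that, if*

$$K\ge(1+\sigma)^8\big(2JT/(\kappa\varepsilon)\big)^C,$$

*then Algorithm 1, given $R$ and $\kappa$, recovers $V,\Gamma_0,\dots,\Gamma_{T-1}$ within $\varepsilon$, up to equivalence, with probability at least $0.99$. Its running time is polynomial in $K,J,T,1/\kappa,1/\varepsilon$.*

Thus $P+1$ visits identify the DBN as far as direct observation of the standardized phenotypes would. Under faithfulness, this means up to Markov equivalence.

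### 4.2 Analysis of Algorithm 2

Let $\Phi_T(\theta)=(G_0,\dots,G_{T-1})$ on $\Theta_P$. Call a DBN graph *strongly connected* if it has all lag-one self-edges and each phenotype reaches every other along contemporaneous or lag-one edges. Directed cycles with self-edges qualify, as does the clinical network reported in [1].

**Theorem 2 (Identification from pooled covariances).** *Let $R\ge4$.*

*(a) If $T\ge P+3$, then $d\Phi_T$ is injective at generic $\theta$.*

*(b) If $T\le P+2$, then a generic $\theta$ lies on a smooth curve with $\dot V\ne0$ along which $\Phi_T$ is constant.*

*(c) Fix a strongly connected graph. If $T\ge P+R$, then $d\Phi_T$ is injective for generic weights on that graph, innovation variances and $M$.*

*(d) If $R\ge7$, $T\ge2RP$ and $\theta$ is generic, then every $\theta'\in\Theta_P$ with $\Phi_T(\theta')=\Phi_T(\theta)$ is equivalent to $\theta$.*

In (c) the differential is taken on all of $\Theta_P$, so the graph need not be known.

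### 4.3 Joint Versus Two-Step Learning

**Lemma 2 (Moment matching).** *Consider signals with laws $\int N(0,C_\epsilon(\omega))\,q_\epsilon(\omega)\,d\pi(\omega)$, where $\pi$ is a probability measure and $C_\epsilon,q_\epsilon$ and their $\epsilon$-derivatives are uniformly bounded. Let $P_\epsilon$ be the law after adding $N(0,\sigma^2I)$ noise. If the signal moments of order at most $2d$ do not depend on $\epsilon$, then for large $\sigma$,*

$$\chi^2(P_\epsilon\|P_0)\le C\epsilon^2\sigma^{-4d-4}.$$

Fix a reference model whose gain law $\nu^*$ has bounded support and a density. Let $\mathcal N_\delta$ consist of the models (1)–(2) with $V,\Gamma_0,\dots,\Gamma_P$ within $\delta$ of the reference and $|d\nu/d\nu^*-1|\le\delta$. Define

$$\mathcal R_T=\inf_{\hat V}\sup_{\mathcal N_\delta}\mathbb E\,d(\hat V,V)^2.$$

Define $\mathcal R_T^{\rm blind}$ in the same way over order-blind estimators.

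**Theorem 3 (Main theorem).** *Let $R\ge4$, fix $P$, $T$ and a reference model, and let $\delta>0$ be small enough. The following hold for all large $\sigma$ and all $K$, with constants independent of $\sigma$ and $K$.*

*(i) For every $T$, $\ \mathcal R_T^{\rm blind}\ge c\min\{1,\sigma^8/K\}$.*

*(ii) If $T\ge P+3$ and the reference parameter is generic, then $\mathcal R_T\asymp\min\{1,\sigma^4/K\}$. The same holds in the setting of Theorem 2(c). Algorithm 2 attains this rate for all of $\theta$.*

*(iii) If $2\le T\le P+2$ and the reference parameter is generic, then $\mathcal R_T\asymp\min\{1,\sigma^8/K\}$.*

*(iv) For every fixed $m$, $\ \mathcal R_1\ge c_m\min\{1,\sigma^m/K\}$.*

*The lower bounds hold for every reference model. If $R\ge7$ and $T\ge2RP$, the upper bound in (ii) is global: for uniformly bounded gains, it holds over any compact set of generic parameters.*

For a lag-one network, the numbers of patients needed are as follows.

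| Visits | 1 | 2 or 3 | 4 or more |
|---|---|---|---|
| Joint | superpolynomial in $\sigma$ | $\Theta(\sigma^8)$ | $\Theta(\sigma^4)$ |
| Two-step | superpolynomial in $\sigma$ | $\Omega(\sigma^8)$ | $\Omega(\sigma^8)$ |

*Table 2: Local sample complexity at a fixed small accuracy, for generic parameters.*

**Remark 1.** Knowing the order of visits is not enough. Taking $P\ge T-2$ in (iii) shows that any estimator valid for all nearby stationary Gaussian trajectories needs $\sigma^8$ patients. The improvement comes from the finite-lag network model.

**Remark 2.** Unconstrained PARAFAC2 estimates $V$ from the matrices $X_k^\top X_k$ alone. For such estimators, (i) holds for arbitrary bounded lengths $I_k$, even if the network is known.

## 5 Discussion and Conclusion

Averaging over patients multiplies the latent covariances entrywise by $M$. This breaks the autoregressive recursion, and entrywise division restores it in the phenotype basis. Theorem 2 shows that this singles out the basis. A joint method can therefore work with second moments, while a two-step method must use moments of order four or higher. This explains the advantage of joint learning argued for in [1].

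Our results concern the two estimators above, not the `CaRTeD` objective, and we report no experiments. They assume stationary Gaussian trajectories and a known noise level. The threshold $P+3$ is proved for local identification. We do not know whether pooled covariances identify the model globally at that length, or whether the global $\sigma^4$ rate can be attained in polynomial time.

## A Proofs

From here on, $i,j,k,l$ index phenotypes.

### A.1 Proof of Lemma 1

Given $s$, the pair $(y_1,y_2)$ is Gaussian with variances $c_0$ and covariance $c_1$, where $c_h=(s\circ\alpha)^\top\Gamma_h(s\circ\alpha)$. The conditional means of $y_1^4$, $y_1^3y_2$ and $y_1^2y_2^2$ are $3c_0^2$, $3c_0c_1$ and $c_0^2+2c_1^2$. Hence $Q_\rho(u)=\mathbb E(c_1-\rho c_0)^2$, which is the stated identity.

By (A3), $\mathbb E(s^\top Zs)^2-\kappa^2\|Z\|_F^2$ is a sum of squares of linear forms in $Z$. Substitute $Z=\Omega^\rho\circ\alpha\alpha^\top$. ∎

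### A.2 Proof of Theorem 1

Write $x\lesssim y$ if $x\le(2JT/\kappa)^Cy$ for an absolute constant $C$.

**Uniqueness.** For a unit vector $u$, (A3) gives $\kappa^2\le\mathbb E(s^\top u)^4\le R\kappa^{-2}u^\top Mu$. Thus $M\succeq(\kappa^4/R)I$. By the Schur product theorem, $M\circ\Gamma_0$ obeys the same bound. So $G_0$ determines the column space of $V$.

Let $V'$ belong to another representation. By Lemma 1, each row $u$ of its pseudoinverse is a zero of some $Q_\rho$. Since $\Omega^\rho_{jj}=\rho_j-\rho$, Lemma 1 and (A2) force $V^\top u$ to have only one nonzero entry. Hence $V'$ and $V$ agree up to order and signs.

**Moments.** Put $\delta=(\kappa\varepsilon/2JT)^{C'}$ with $C'$ large. In a signal monomial of degree at most four, replace each power $w^m$ by $\sigma^m\mathrm{He}_m(x/\sigma)$, where $\mathrm{He}_m$ is the Hermite polynomial. This gives an unbiased estimator with variance $\lesssim(1+\sigma)^8$. By Chebyshev's inequality and a union bound, all sample averages are accurate to $\delta$ with probability $0.99$. We work on this event.

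Let $\Pi$ hold the top $R$ eigenvectors of $\hat G_0$. The eigenvalue bound above gives $\|V-\Pi\Pi^\top V\|\lesssim\delta$. The projected signal has the form (1) with the square matrix $\Pi^\top V$, whose least singular value is at least $\kappa/2$. In the next step, $V$ denotes this matrix.

**The semidefinite program.** By Cauchy–Schwarz, every feasible $L$ is bounded by one on quartic monomials. Hence $|L(\hat Q_\rho-Q_\rho)|\lesssim\delta$. The feasible set contains a relative ball of inverse-polynomial radius around the uniform measure on the sphere. The ellipsoid method therefore solves the program to accuracy $\delta$ in polynomial time.

Use a grid of mesh $\delta$, and let $u_i$ be the normalized $i$th row of $V^{-1}$. Evaluation at $u_i$ is feasible, and $Q_\rho(u_i)\lesssim(\rho-\rho_i)^2$. So a threshold $(2JT/\kappa)^{C_1}\delta$, with $C_1$ absolute, accepts the grid point nearest each $\rho_i$.

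Conversely, suppose $\rho$ is accepted with solution $L$. Lemma 1 and Cauchy–Schwarz give

$$\sum_j(\rho_j-\rho)^2L(\alpha_j^4)\lesssim\delta,\qquad 1=L(\|u\|^4)\lesssim\max_jL(\alpha_j^4).$$

Thus $|\rho-\rho_i|\lesssim\delta^{1/2}$ for some $i$, and by (A2), $L(\alpha_j^4)\lesssim\delta$ for all $j\ne i$. In particular, the accepted points form $R$ separated clusters.

The matrix $Z=L(\|u\|^2uu^\top)$ is positive semidefinite with trace one. Its top unit eigenvector $\hat u$ satisfies, for each column $v_j$ with $j\ne i$,

$$(v_j^\top\hat u)^2\le R\,v_j^\top Zv_j\le R\,L(\alpha_j^4)^{1/2}\lesssim\delta^{1/2}.$$

So $\hat u$ is within $\lesssim\delta^{1/4}$ of $\pm u_i$. Step 4 then gives $d(\hat V,V)\lesssim\delta^{1/4}$.

**Correlations.** Applying the pseudoinverse of $\hat V$ gives the moments of $y_t=s\circ z_t$ with error $\lesssim\delta^{1/4}$. We have $\mathbb E\,y_{1+h,i}y_{1,j}=M_{ij}(\Gamma_h)_{ij}$, so ratios give the diagonals of the $\Gamma_h$.

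For $i\ne j$, put $m=\mathbb E s_i^2s_j^2$. By (A3), $m\ge\kappa^2/2$ and $M_{ij}\ge\kappa^4/2$. Let $C_i$ be the covariance matrix of $(z_{1,i},z_{2,i})$, which is determined by $\rho_i$. Then

$$\Psi:=\big(\mathbb E\,y_{t,i}y_{t',i}y_{1,j}^2\big)_{t,t'\le2}=m(C_i+2cc^\top),\qquad c_t=\mathbb E z_{t,i}z_{1,j}.$$

Hence $m$ is the least eigenvalue of $C_i^{-1/2}\Psi C_i^{-1/2}$. This computation is stable because $C_i\succeq\kappa I$.

Finally, $\mathbb E\,y_{1+h,i}^2y_{1,j}^2=m(1+2(\Gamma_h)_{ij}^2)$ gives $|(\Gamma_h)_{ij}|$ with error $\lesssim\delta^{1/8}$. We take its sign from the second moment. That sign can be wrong only if $|(\Gamma_h)_{ij}|\lesssim\delta^{1/4}$. Choosing $C'$ large completes the proof. ∎

### A.3 Proof of Theorem 2(a) and (b)

Drop the normalizations of $V$ and $\Gamma_0$. Then $\Phi_T$ is a rational map, invariant under the diagonal scalings

$$(V,M)\mapsto(VD,D^{-1}MD^{-1}),\qquad(M,\Gamma)\mapsto(DMD,D^{-1}\Gamma D^{-1}).$$

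Moving $V$ out of its column space changes $G_0$ to first order. So we may take $V=I$, $\dot V=E$ and $\dot M=M\circ N$, with $N$ symmetric. Modulo the scalings, $E$ and $N$ have zero diagonal. The kernel of $d\Phi_T$ is then given by

$$EG_h+G_hE^\top+M\circ(N\circ\Gamma_h+\dot\Gamma_h)=0,\qquad0\le h<T.\tag{5}$$

By rationality, generic injectivity follows from injectivity at one point, where $M$ need not be positive definite. We also use that a linear system is injective if it is close enough to an injective one.

**First limit.** Take $M=\mathbf 1\mathbf 1^\top+\mu I$ and $E=F/\mu$. Divide (5) entrywise by $M$ and let $\mu\to\infty$. With $D_h$ the diagonal part of $\Gamma_h$, we get

$$-\dot\Gamma_h=\Delta_h:=FD_h+D_hF^\top+N\circ\Gamma_h.$$

The Yule–Walker equations read $\Gamma_{h+1}=\sum_pB_p\Gamma_{h+1-p}$ for $h\ge0$. Work at a point where $B_1=B$ is invertible and the other $B_p$ vanish, so that $\Gamma_h=B^h\Gamma_0$. With $Z=\sum_p\dot B_pB^{1-p}$, differentiation gives

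$$\dot\Gamma_{h+1}=B\dot\Gamma_h+Z\Gamma_h,\qquad h\ge P-1.\tag{6}$$

It suffices to show that the equations $\Delta_{h+1}-B\Delta_h+Z\Gamma_h=0$ for $h=P-1,P,P+1$ force $F=N=Z=0$.

**Second limit.** Let $\Lambda$ be diagonal with $0<\lambda_1<\dots<\lambda_R<1$. Let $C$ be the cyclic shift, with $C_{j,j+1}=1$ and indices modulo $R$. Choose

$$B=\Lambda+\tau C,\qquad(\Gamma_0)_{ii}=1,\qquad(\Gamma_0)_{il}=\frac{c}{|\lambda_i-\lambda_l|}\quad(i\ne l).$$

For small $c,\tau>0$ this is a valid autoregression. Replace $(F,Z)$ by $\tau(F,Z)$, divide by $\tau$ and let $\tau\to0$. The equations become

$$(F\Lambda-\Lambda F)\Lambda^h+N\circ(C\Lambda^h\Gamma_0)-C(N\circ\Lambda^h\Gamma_0)+Z\Lambda^h\Gamma_0=0.$$

Fix $j$ and put $k=j+1$. Let $f$ and $\zeta$ be the $j$th rows of $F\Lambda-\Lambda F$ and $Z$. Row $j$ reads

$$f\Lambda^h+\lambda_k^h\,\eta+\zeta\Lambda^h\Gamma_0=0,\qquad\eta_i=(N_{ji}-N_{ki})(\Gamma_0)_{ki}.\tag{7}$$

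Put $f'=f\Lambda^{P-1}(\Lambda-\lambda_kI)$, and define $\zeta'$ likewise. Eliminating $\eta$ between consecutive equations gives

$$f'+\zeta'\Gamma_0=0,\qquad f'\Lambda+\zeta'\Lambda\Gamma_0=0.\tag{8}$$

Thus $\zeta'(\Lambda\Gamma_0-\Gamma_0\Lambda)=0$, that is, $\sum_i\zeta'_i\operatorname{sign}(i-l)=0$ for all $l$. Subtracting consecutive equations gives $\zeta'_l+\zeta'_{l+1}=0$ for $l<R$. Since $\zeta'_k=0$, we obtain $\zeta'=f'=0$. So $f$ and $\zeta$ are supported on coordinate $k$.

Coordinate $i\ne k$ of (7) now gives $N_{ki}=N_{ji}+\zeta_k$. Taking $i=j$ shows that $\zeta_k=\omega_j:=N_{j,j+1}$. Therefore

$$N_{j+1,i}=N_{ji}+\omega_j\qquad(i\ne j+1).$$

Start at $j=i$ and go around the cycle. This gives $\omega_{i-1}=N_{i-1,i}=\sum_{j\ne i-1}\omega_j$, so every $\omega_j$ is half of their sum. As $R>2$, they all vanish, and $N=Z=0$. Then (7) gives $F\Lambda=\Lambda F$, so $F=0$. This proves (a).

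**Proof of (b).** It suffices to treat $T=P+2$. The number of unknowns in (5) exceeds the number of equations by

$$\tfrac32R(R-1)-R^2=\tfrac12R(R-3)>0.$$

So the kernel is nonzero.

If we impose $E=0$, then (5) says $-\dot\Gamma_h=\Delta_h$ with $F=0$. In the second limit, only the first equation of (8) is now available. But $f'=0$, so it already gives $\zeta'=0$, and the rest of the argument is unchanged. Hence, at generic $\theta$, every nonzero kernel vector has $E\ne0$. The rank is locally constant at generic $\theta$, so the constant rank theorem supplies the curve. ∎

### A.4 Proof of Theorem 2(c)

We use the following notation here and in A.5. Suppose $\Gamma_h=\sum_{r=1}^n\lambda_r^h\,a^r(b^r)^\top$ for $h\ge0$, with distinct nonzero $\lambda_r$. Put

$$H^r=M\circ a^r(b^r)^\top.$$

Regard $a_i=(a^r_i)_r$ and $b_i=(b_i^r)_r$ as vectors in $\mathbb C^n$, multiplied coordinatewise. Set

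$$g_i=a_ib_i,\qquad p_{ij}=a_ib_j-a_jb_i,\qquad q_{ij}=a_ib_j+a_jb_i.$$

**Choice of weights.** Set the weights at lags above one to zero, so that $n=R$. Take distinct self-weights in $(0,1)$ and small remaining weights. Label each eigenvalue by its nearby self-weight. The matrices $a^r(b^r)^\top$ are then analytic in the weights. We claim that, generically, for every $i$:

1. $g_i$ has no zero coordinate;
2. $q_{i1},\dots,q_{iR}$ are linearly independent.

By analyticity, each condition may be checked on a subgraph.

For coordinate $r$ of $g_i$, keep the self-edges and one directed path from $r$ to $i$. The spectral density of $z_i$ is a sum of contributions from the innovations on this path. Only that of node $r$ has a pole at $\lambda_r$. It is a positive constant divided by $\prod_l|1-\lambda_le^{\mathrm i\omega}|^2$, with $l$ ranging over the path. Hence $g_i^r\ne0$.

For the second condition, keep the self-edges and a spanning tree directed away from $i$. Then $(\Gamma_h)_{ik}$ is a multiple of $\lambda_i^h$. The sequence $(\Gamma_h)_{ki}$ involves only eigenvalues on the path from $i$ to $k$. It involves $\lambda_k$, which is an uncancelled pole of the transfer function along that path. So the vectors $q_{ik}$ form a triangular matrix with nonzero diagonal.

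**Injectivity.** By (6), for $h\ge P-1$, the matrix $\dot\Gamma_h$ is the derivative at $\epsilon=0$ of $(B+\epsilon Z)^{h-P+1}(\Gamma_{P-1}+\epsilon\dot\Gamma_{P-1})$. It therefore comes from a variation of $\lambda_r,a^r,b^r$. Thus (5) gives

$$\sum_r\big(h\lambda_r^{h-1}\dot\lambda_rH^r+\lambda_r^hY^r\big)=0,\qquad P-1\le h\le P+R-1,$$

where $Y^r=EH^r+H^rE^\top+\dot H^r$.

Combine these equations using the coefficients of the characteristic polynomial $\chi$ of $B$. This yields $\sum_r\lambda_r^{P-1}\chi'(\lambda_r)\dot\lambda_rH^r=0$. When $M$ has no zero entry, the $H^r$ are linearly independent, because the $a^r$ are. So $\dot\lambda=0$, and then all $Y^r=0$ by Vandermonde.

Let $\Xi_{ij}\in\mathbb C^R$ have coordinates $(EH^r+H^rE^\top)_{ij}/H^r_{ij}$. The equations $Y^r=0$ become

$$\Xi_{ij}+N_{ij}\mathbf 1+\dot a_i/a_i+\dot b_j/b_j=0.\tag{9}$$

Hence $\Xi_{ii}-\Xi_{il}-\Xi_{ji}+\Xi_{jl}\in\mathbb C\mathbf 1$ for distinct $i,j,l$. This is a linear system in $E$ alone.

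Give $M$ off-diagonal entries $1$ and diagonal entries $t$. Multiply the system by $t$ and let $t\to0$. The limit is $\sum_{k\ne i}E_{ik}q_{ik}\in\mathbb Cq_{ii}$, which forces $E=0$. So $E=0$ for small $t\ne0$ as well.

Since $N_{ii}=0$, equation (9) now makes $N$ antisymmetric. Thus $N=0$, and (5) gives $\dot\Gamma=0$. ∎

### A.5 Proof of Theorem 2(d)

A generic autoregression has the expansion in A.4 with $n=RP$, by diagonalizing its companion matrix.

**Lemma 3.** *Let $R\ge7$. For generic $\Gamma$, the following hold for all distinct $i,j,k,l$.*

*(G0) The vectors $g_i$ and $a_i^2b_j^2-a_j^2b_i^2$ have no zero coordinate.*

*(G1) Let $(c_i,c_j,c_k)$ be the cross product of $(a_i^2,a_j^2,a_k^2)$ and $(b_i^2,b_j^2,b_k^2)$. Each of these lists is linearly independent:*

$$\{p_{ij}p_{kl},\,p_{ik}p_{jl}\},\qquad\{g_i,g_j,g_k,q_{ij}\},\qquad\{c_mg_m,\,c_mq_{lm}:m=i,j,k\}.$$

*Proof.* The conditions are algebraic, so one complex example for each choice of indices suffices. First let $P=1$.

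As polynomials on $\mathbb C^4\times\mathbb C^4$, the members of each list are independent. The first two are not proportional, and in the other lists no two members share a monomial. Hence the conditions hold at $R\ge7$ generic points $(a^r,b^r)$ of this space.

Since $\dim\bigwedge^2\mathbb C^4=6$, the generic vectors $a^r\wedge b^r$ satisfy a linear relation with no zero coefficient. Rescale the $b^r$ so that $\sum_ra^r(b^r)^\top$ is symmetric. This preserves the conditions, because each list is homogeneous in $b$.

Extend the $a^r$ to a basis of $\mathbb C^R$, and let $B$ have these eigenvectors with distinct small nonzero eigenvalues. Four columns of $\Gamma_0=\sum_ra^r(b^r)^\top$ are now prescribed, and their principal block is symmetric. Any symmetric completion gives the example.

For general $P$, perturb a generic lag-one model. The $R$ simple nonzero eigenvalues and their residues vary continuously. So (G1) persists, as does (G0) at those coordinates. The polynomial $\det(\lambda^PI-\sum_p\lambda^{P-p}B_p)$ is irreducible, since a change of the variable $B_P$ makes it the determinant of a generic matrix. The residue $a^r(b^r)^\top$ is a rational function of the parameters and of $\lambda_r$. Hence (G0), being true at one root, is generically true at all roots. ∎

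Let $\mathcal T$ be the image of the differential, at $V=I$, of the map

$$(V,M,a,b)\mapsto\big(V(M\circ a^r(b^r)^\top)V^\top\big)_{r\le n},$$

with $a,b$ unconstrained and $M$ symmetric. Call a nonzero tuple $(\gamma^rvv^\top)_r$ *simple*. Varying $M_{ii}$ shows that $\mathcal T$ always contains the simple tuples $g_ie_ie_i^\top$.

**Lemma 4.** *For $R\ge7$ and generic $(\Gamma,M)$, every simple tuple in $\mathcal T$ is a multiple of some $g_ie_ie_i^\top$.*

*Proof.* Fix $\Gamma$ as in Lemma 3, and take $M=\mathbf 1\mathbf 1^\top+\mu I$.

*Step 1: the symmetric tuples in $\mathcal T$.* Modulo scaling, $E=\dot V$ has zero diagonal. Suppressing $r$, put $\tilde a=\dot a+Ea$, $\tilde b=\dot b+Eb$, $Z=\tilde ab^\top+a\tilde b^\top$ and $F=\mu E$. A tuple $Y\in\mathcal T$ has entries

$$Y_{ij}=Z_{ij}+\dot M_{ij}a_ib_j+F_{ij}g_j+F_{ji}g_i\quad(i\ne j),$$

$$Y_{ii}=(1+\mu)Z_{ii}+\dot M_{ii}g_i-\sum_kF_{ik}q_{ik}.$$

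Symmetry of $Y$ says that the derivative of $p_{ij}$ in the direction $(\tilde a,\tilde b)$ is $-\dot M_{ij}p_{ij}$. Differentiate the Plücker identity $p_{ij}p_{kl}-p_{ik}p_{jl}+p_{il}p_{jk}=0$ and use the first list in (G1). This gives

$$\dot M_{ij}+\dot M_{kl}=\dot M_{ik}+\dot M_{jl}=\dot M_{il}+\dot M_{jk}.$$

So $\dot M_{ij}=m_i+m_j$ for $i\ne j$, where $m_i=(\dot M_{ij}+\dot M_{ik}-\dot M_{jk})/2$. After subtracting a scaling direction, $\dot M$ is diagonal, with entries $t_i$.

Now $\tilde a\wedge b+a\wedge\tilde b=0$, and $a^r\wedge b^r\ne0$ by (G0). Modulo the scalings $(a^r,b^r)\mapsto(ca^r,b^r/c)$, it follows that $\tilde a=\phi b/(1+\mu)$ and $\tilde b=\psi a/(1+\mu)$ for some $\phi,\psi\in\mathbb C^n$. The symmetric tuples in $\mathcal T$ are therefore exactly

$$\begin{aligned}Y_{ij}&=F_{ij}g_j+F_{ji}g_i+\frac{\phi b_ib_j+\psi a_ia_j}{1+\mu}\quad(i\ne j),\\ Y_{ii}&=t_ig_i+\phi b_i^2+\psi a_i^2-\sum_kF_{ik}q_{ik}.\end{aligned}\tag{10}$$

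*Step 2: the limit $\mu=\infty$.* We use the following fact.

(∗) If $\phi b_m^2+\psi a_m^2=x_mg_m+y_mq_{lm}$ for three indices $m\ne l$ and scalars $x_m,y_m$, then $x_m,y_m,\phi,\psi$ all vanish.

To see this, multiply by $c_m$ and sum. The third list in (G1) gives $x_m=y_m=0$, and (G0) then gives $\phi=\psi=0$.

The limit of (10) has three properties.

*It is injective in $(F,t,\phi,\psi)$.* If $Y=0$, the off-diagonal entries give $F=0$. Then (∗) gives the rest.

*Its only simple tuples are the stated ones.* Suppose $Y=\gamma vv^\top$. If $v_i,v_j,v_k\ne0$, then $\gamma$ lies in the span of each pair among $g_i,g_j,g_k$, so $\gamma=0$. Hence we may assume that $v$ is supported on $\{1,2\}$. Then only $F_{12}$ and $F_{21}$ can be nonzero, and (∗) on three other diagonal entries gives $\phi=\psi=0$.

If $v_1v_2\ne0$, then $\gamma\in\operatorname{span}(g_1,g_2)$. The first two diagonal entries put $F_{12}q_{12}$ and $F_{21}q_{12}$ in this span too. By (G1), $F=0$, so $\gamma=0$, a contradiction. Thus $v$ is a multiple of some $e_i$. Then $F=0$ and $\gamma\in\mathbb Cg_i$.

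*It meets the tangent space to the cone of simple tuples at $g_ie_ie_i^\top$ only in multiples of that tuple.* Take $i=1$ and $Y=\gamma e_1e_1^\top+g_1(e_1u^\top+ue_1^\top)$, with $u_1=0$. The off-diagonal entries give $F_{j1}=u_j$, with all other entries of $F$ zero. The diagonal entries with $j\ne1$ and (∗) give $u=0$ and $\phi=\psi=0$. So $\gamma\in\mathbb Cg_1$.

*Step 3: perturbation.* The last two properties persist under a small change of the subspace, provided it contains $R$ marked simple tuples near the original ones. The tangent condition is open. If additional simple tuples appeared, a subsequence of their lines would converge to a marked line, by compactness. The projective variety of simple tuples is smooth, so the secants to the nearby marked points would converge to a tangent line in the limit subspace. This contradicts the tangent condition.

Hence all three properties hold for large finite $\mu$. At such a point, injectivity of (10) shows that the kernel of the differential consists only of scaling directions. These exist at every nearby point. So $\mathcal T$ varies continuously, and the conclusion holds on an open set of complex parameters. The set where it fails is constructible, and therefore lies in a proper algebraic subset. ∎

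**Proof of (d).** Let $\mathcal X$ be the Zariski closure of the image of the unnormalized map $\Phi_T$. For generic $\theta$, the point $\Phi_T(\theta)$ is smooth on $\mathcal X$, and its tangent space is the image of $d\Phi_T$ at $\theta$.

Suppose $\Phi_T(\theta')=\Phi_T(\theta)$. The column spaces agree, so we may use coordinates in which $V=I$. Both covariance sequences satisfy scalar recurrences of order $n$, and they agree at $2n$ consecutive lags. So they agree at all lags, and the companion matrix of $\theta'$ has the same $n$ eigenvalues.

Varying $M'_{ii}$ traces a line in $\mathcal X$ through $\Phi_T(\theta)$. Its direction is

$$\big((\Gamma'_h)_{ii}\,v'_iv_i'^\top\big)_{h<T},\qquad(\Gamma'_h)_{ii}=\sum_r\gamma^r\lambda_r^h,\qquad\sum_r\gamma^r=1.$$

This direction lies in the image of $d\Phi_T$ at $\theta$. The sequences $\lambda_r^h$ and $h\lambda_r^{h-1}$ are independent on $2n$ lags. Comparing coefficients gives $(\gamma^rv'_iv_i'^\top)_r\in\mathcal T$. By Lemma 4, each $v'_i$ is parallel to a column of $V$. After changing order and signs, $V'=V$.

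Now $M'\circ\Gamma'_h=M\circ\Gamma_h$ for all $h$. Both residues at $\lambda_1$ have rank one, and they have no zero entries by (G0). So the entrywise ratio $M/M'$ has rank one. It is symmetric and positive, and lag zero shows that its diagonal is one. Hence $M'=M$ and $\Gamma'=\Gamma$. ∎

### A.6 Proof of Lemma 2

Divide the observations by $\sigma$ and put $\tau=\sigma^{-2}$. Let $\varphi$ be the standard Gaussian density, and write the density of the rescaled observation as $\ell(\tau,\epsilon)\varphi$.

For $C\succeq0$, the density of $N(0,I+\tau C)$ is at least $\det(I+\tau C)^{-1/2}\varphi$. So $\ell\ge1/2$ for small $\tau$. For small $\tau$, each derivative $\partial_\tau^j\partial_\epsilon\ell$ is bounded by a polynomial times $e^{\|x\|^2/8}$, and is therefore bounded in $L^2(\varphi)$.

By the heat equation,

$$\partial_\tau^j\ell(0,\epsilon)=\varphi^{-1}\int\big(\tfrac12\nabla^\top C_\epsilon\nabla\big)^j\varphi\;q_\epsilon\,d\pi.$$

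This depends only on the polynomial $\int(u^\top C_\epsilon u)^jq_\epsilon\,d\pi$, which is determined by the signal moments of order $2j$. For $j\le d$ it is independent of $\epsilon$. Taylor's theorem gives $\|\partial_\epsilon\ell\|_{L^2(\varphi)}\le C\tau^{d+1}$. Hence

$$\chi^2(P_\epsilon\|P_0)\le2\|\ell(\tau,\epsilon)-\ell(\tau,0)\|_{L^2(\varphi)}^2\le C'\epsilon^2\tau^{2d+2}.\qquad∎$$

### A.7 Proof of Theorem 3

**Upper bound in (ii).** We have $\mathbb E\|\hat G_h-G_h\|_F^2\le C\sigma^4/K$. By Theorem 2(a) or (c), $\Phi_T$ has a Lipschitz inverse on the image of a neighborhood of the reference parameter. Algorithm 2 on that neighborhood satisfies

$$\|\Phi_T(\hat\theta)-\Phi_T(\theta)\|\le2\|\hat G-\Phi_T(\theta)\|.$$

Since the loss is bounded, this gives the rate.

For the global statement, fix a compact set on which Theorem 2(a) and (d) hold. The inverse of $\Phi_T$ is Lipschitz there, modulo equivalence. Otherwise, a sequence of violating pairs would converge to equivalent parameters by (d), and after relabeling it would contradict (a). The same estimate applies.

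**Upper bound in (iii).** Generically, $\Omega^{\rho_i}_{ij}\ne0$ for all $j\ne i$. Let $\Pi$ be an orthonormal basis of the reference column space, and form $Q_\rho$ from $\Pi^\top w$. Near the zero $(u_i,\rho_i)$, with $u$ on the unit sphere, Lemma 1 gives

$$Q_\rho(u)\ge c\Big((\rho-\rho_i)^2+\sum_{j\ne i}\alpha_j^2\Big).$$

So this minimum is nondegenerate. By the implicit function theorem, $u_i$ is a smooth function of the fourth moments near their reference values. The $u_i$ determine $\Pi^\top V$ up to column scaling, and

$$V=G_0\Pi(\Pi^\top G_0\Pi)^{-1}\Pi^\top V.$$

Thus $V$ is a Lipschitz function of the moments of orders two and four. Apply this function to the estimates of A.2, projected onto a small ball around the reference moments. Their mean squared error is $O(\sigma^8/K)$.

**Lower bounds.** Suppose a smooth curve of models in $\mathcal N_\delta$ has $\dot V\ne0$ and constant signal moments up to order $2d$. Apply Lemma 2 and Le Cam's two-point method with $\epsilon=c\min\{1,\sigma^{2d+2}/\sqrt K\}$. The risk is then at least

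$$c'\min\{1,\sigma^{4d+4}/K\}.\tag{11}$$

It remains to construct the curves.

Since $\nu^*$ has a density, monomials are linearly independent in $L^2(\nu^*)$. So any small change of finitely many moments is produced by a polynomial density $d\nu/d\nu^*$ close to one, which depends affinely on that change. We call this a *tilt*. Let $V_\epsilon=VL_\epsilon$ be a smooth curve with unit columns, $L_0=I$ and $\dot V\ne0$.

*Part (ii).* Use $V_\epsilon$ and $d=0$.

*Part (iii).* Choose a generic parameter near the reference and take the curve of Theorem 2(b). Realize its matrices $M$ by tilts, and use $d=1$.

*Part (iv).* Fix $d$. Choose $\Gamma$ near the reference with $\mathbb Ez^\beta\ne0$ for all multi-indices $\beta$ of even order at most $2d$. This is generic, since these polynomials in $\Gamma_0$ are positive when all correlations are positive. Choose tilts with

$$\mathbb E_{\nu_\epsilon}s^\beta=\frac{\mathbb E_{\nu^*}\big[(L_\epsilon^{-1}(s\circ z))^\beta\big]}{\mathbb Ez^\beta}.$$

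Odd moments vanish, so all one-visit signal moments up to order $2d$ are constant along $(V_\epsilon,\Gamma,\nu_\epsilon)$. As $d$ is arbitrary, (11) gives (iv).

*Part (i).* By (iv), we may assume $T\ge2$. Permuting the rows of each slice at random does not change an order-blind estimator. The permuted signal is again a mixture of centered Gaussians. Its second moments are determined by $V(M\circ\Gamma_0)V^\top$ and $V(M\circ\bar\Gamma)V^\top$, where

$$\bar\Gamma=\sum_{h=1}^{T-1}(T-h)(\Gamma_h+\Gamma_h^\top).$$

Consider the map $\Gamma\mapsto(\Gamma_0,\bar\Gamma)$ into pairs of a correlation matrix and a symmetric matrix. It is a submersion at white noise, because there the $\Gamma_h$ with $h>P$ have zero derivative. So it is a submersion at generic $\Gamma$. Choose such a $\Gamma$ near the reference.

Put $\Sigma_\epsilon=L_\epsilon^{-1}(M\circ\Gamma_0)L_\epsilon^{-\top}$, and define $\bar\Sigma_\epsilon$ likewise from $\bar\Gamma$. Let $M_\epsilon$ be $M$ with its diagonal replaced by that of $\Sigma_\epsilon$, and realize it by a tilt. The submersion supplies a smooth curve of networks with

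$$\Gamma_{0,\epsilon}=\Sigma_\epsilon/M_\epsilon,\qquad\bar\Gamma_\epsilon=\bar\Sigma_\epsilon/M_\epsilon,$$

where division is entrywise. Along this curve, the permuted signal has constant second moments. Now (11) with $d=1$ proves (i).

*Remark 2.* Multiply each slice on the left by an independent Haar orthogonal matrix. The second moments then depend only on $G_0$. With $\Sigma=M\circ\Gamma_0$ and a nonzero skew matrix $S$, take $V_\epsilon=V\Sigma^{1/2}e^{\epsilon S}\Sigma^{-1/2}$. This preserves $G_0$. It changes the column directions, because $\Sigma^{1/2}S\Sigma^{-1/2}$ has nonreal eigenvalues and so is not diagonal. Normalize the columns and absorb their lengths into $M$ by a tilt. The network is unchanged, and Lemma 2 applies with $d=1$ to each record length. ∎
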